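\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amssymb, amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\true}{\ensuremath{\mathit{true}}}
\newcommand{\false}{\ensuremath{\mathit{false}}}
\newcommand{\T}{\ensuremath{\mathcal{T}}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A Closure Proof of the Horn-ICE Learning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
D'Souza, Ezudheen, Garg, Madhusudan, and Neider showed that their Horn-ICE learner, given $h$ jointly satisfiable Horn constraints over $n$ separable data points, finds a consistent decision tree in time $\bigO(h\cdot n^3)$. We give a short, self-contained proof for the same algorithm. It rests on one invariant: the closure of the positive points contains no negative point. The proof needs neither pebblings nor a characterization of forced values. A few more lines give the bound $\bigO(h\cdot n^2)$ known for the later version of the learner.
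\end{abstract}

\section{Introduction}
\label{sec:intro}

A deductive proof of a program needs loop invariants and procedure contracts, and one way to obtain them is to learn them from counterexamples. In the ICE model~\cite{ice}, a teacher refutes a candidate invariant with a positive point, a negative point, or an implication between two points. Recursion and concurrency call for implications with several premises. D'Souza et al.~\cite{horn-ice} designed a decision tree learner for such \emph{Horn samples}. Their main theorem says that it succeeds in polynomial time on every satisfiable and separable sample.

That some consistent tree exists is easy to see: fix a satisfying valuation and split until every leaf is constant. The theorem says more, because the learner does not fix a valuation in advance. In the hope of a small tree, it labels whole nodes greedily and never retracts a label. The obstacle pointed out in~\cite{horn-ice} is that negative labels create choices. If $x\wedge y\to z$ is a constraint and $z$ is labelled \false, then $x$ or $y$ must become false too, but the constraint does not say which.

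The proof in~\cite{horn-ice} relies on a second theorem, which states that the learner's Horn solver decides consistency and finds exactly the points that are forced to be true or false. That theorem is derived from a notion of pebbling with several kinds of marks and four propositions about pebblings, by proving both directions of each of its three claims.

We observe that these choices never have to be analyzed. Close the positive points under the constraints, and regard every other point as false. As long as this closure contains no negative point, it resolves all pending choices at once. The solver cannot spoil this property, since a point that is already in the closure adds nothing to it.

This paper contributes the following:
\begin{enumerate}
\item A proof of~\cite[Theorem~1]{horn-ice} from this invariant alone, for the original learner and solver and for arbitrary selection heuristics. It uses no outside result, and it does not pass through the theorem on forced values.
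\item Derivations, of a few lines each, of that theorem~\cite[Theorem~2]{horn-ice} and of the improved running time $\bigO(h\cdot n^2)$.
\end{enumerate}

Section~\ref{sec:overview} illustrates the invariant. Section~\ref{sec:learner} recalls the learner and proves the theorem, using two lemmas on the solver that are proved in Section~\ref{sec:solver}.

\subsection*{Related Work}

The learner of~\cite{horn-ice} descends from Quinlan's algorithm~\cite{quinlan} through the ICE learner of Garg et al.~\cite{ice-dt}. The latter maintains an implication closure, which propagates positive labels forwards and negative labels backwards along implications with one premise. This is the closest antecedent of our invariant, which uses only the forward direction. Champion et al.~\cite{champion} also extended ICE learning to several premises, in order to infer refinement types.

The journal version~\cite{horn-ice-journal} of~\cite{horn-ice} maintains the Horn constraints incrementally. As stated by Neider and Markgraf~\cite[Theorem~2]{controllers}, its running time is $\bigO(h\cdot n^2)$ plus the cost of evaluating the base predicates. Corollary~\ref{cor:fast} therefore claims neither a new bound nor the idea of incremental solving. Our comparisons of proofs refer to the text of~\cite{horn-ice}.

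The tools we use are classical: least models of Horn clauses~\cite{vanemden} and forward chaining with counters~\cite{dowling}. From~\cite{horn-ice} we keep the count of tree nodes and the plan of excluding failure at singleton leaves.

\section{Overview}
\label{sec:overview}

Let the data points $d_1,\dots,d_4$ be the values $1,\dots,4$ of a program variable $x$, and let the base predicates be the thresholds $x\le c$. Writing $\bot$ for falsity, take the constraints
\[
\true\to d_1,\qquad d_2\wedge d_3\to d_4,\qquad d_1\wedge d_4\to\bot .
\]
At first no point is positive, and the closure of the empty set is $\{d_1\}$. The root admits neither label. Suppose the learner splits it by $x\le 3$ and labels the leaf $\{d_4\}$ \false. One of $d_2$ and $d_3$ must now become false, although neither is forced to. We know that the learner can still finish, because the closure $\{d_1\}$ contains neither $d_4$ nor $\bot$.

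The leaf $\{d_1,d_2,d_3\}$ contains the positive point $d_1$, and its closure contains the negative point $d_4$, so it is split as well, say by $x\le2$. Labelling $\{d_1,d_2\}$ \true\ enlarges the closure to $\{d_1,d_2\}$. The remaining point $d_3$ lies outside the closure, so it can be labelled \false.

The last step is typical. A single point is either inside the closure or outside it, and giving it the matching label leaves the closure unchanged. Thus the learner never gets stuck.

\section{Decision Tree Learning with a Closure Invariant}
\label{sec:learner}

\subsubsection*{Horn Samples}
A \emph{Horn sample} $(X,C)$ consists of a finite set $X$ of data points and a finite set $C$ of constraints $A\to y$, with a set of premises $A\subseteq X$ and a conclusion $y\in X_\bot=X\cup\{\bot\}$. An empty set of premises is written \true. Note that $\bot$ is never a premise. We put $n=|X|$ and $h=|C|$, and assume $n,h\ge1$.

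A set $S\subseteq X_\bot$ is \emph{closed} if $A\subseteq S$ implies $y\in S$ for each constraint $A\to y$ in $C$. We identify a valuation with its set of true points. The valuations that satisfy $C$, called \emph{models}, are then the closed sets that omit $\bot$.

\subsubsection*{Closures}
\emph{Forward chaining} from a set $S$ repeatedly adds the conclusion of a constraint whose premises are all present, until nothing can be added. This process never leaves a closed superset of $S$, and it stops only at a closed set. So, in whatever order it proceeds, it yields the least closed superset $\cl(S)$ of $S$. In particular,
\begin{equation}\label{eq:absorb}
z\in\cl(S)\quad\Longrightarrow\quad\cl(S\cup\{z\})=\cl(S).
\end{equation}
We record positive and negative points in a pair $(P,N)$ with $P\subseteq X$ and $\bot\in N\subseteq X_\bot$. We call the pair \emph{safe} if
\[
\cl(P)\cap N=\emptyset .
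\]

\subsubsection*{Decision Trees}
A \emph{decision tree} is a binary tree with base predicates at its inner nodes and truth values at its leaves. The predicates route each point to a leaf, and the \emph{data set} of a node consists of the points of $X$ that pass through it. The tree is \emph{consistent} with $(X,C)$ if the points of $X$ that reach a leaf labelled \true\ form a model. The set $X$ is \emph{separable} if any two of its points differ on some base predicate.

\begin{algorithm}[t]
\caption{The learner of~\cite{horn-ice}}\label{alg:learner}
\begin{algorithmic}[1]
\Procedure{Decision-Tree-Horn}{$X,C$}
\State $\T\gets$ one unlabelled leaf; \ $(P,N)\gets(\emptyset,\{\bot\})$
\While{$\T$ has an unlabelled leaf}
  \State $t\gets\textsc{Select-Node}()$; \ $D\gets$ the data set of $t$
  \If{$D\cap N=\emptyset$ and $\textsc{Horn-Solve}(P\cup D,N)$ returns a pair $(P',N')$}\label{line:pos}
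    \State label $t$ \true; \ $(P,N)\gets(P',N')$
  \ElsIf{$D\cap P=\emptyset$ and $\textsc{Horn-Solve}(P,N\cup D)$ returns a pair $(P',N')$}\label{line:neg}
    \State label $t$ \false; \ $(P,N)\gets(P',N')$
  \ElsIf{$|D|>1$ and $\textsc{Select-Attribute}(t)$ returns a predicate $a$}
    \State place $a$ at $t$ and give $t$ two unlabelled children
  \Else
    \State \textbf{fail}
  \EndIf
\EndWhile
\State \Return $\T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection*{The Learning Algorithm}
Algorithm~\ref{alg:learner} is the learner of~\cite{horn-ice} with its labelling and splitting procedures inlined. The partial valuation used there is true on $P$ and false on $N\cap X$, and its purity test is the disjunction of the two disjointness tests in Lines~\ref{line:pos} and~\ref{line:neg}.\footnote{The pseudocode for labelling in~\cite{horn-ice} is abbreviated. We follow the accompanying text, by which both labels are tried on a node that has no classified point. This is necessary: trying only \false\ would fail on $X=\{x\}$, $C=\{\true\to x\}$. The order of the two attempts does not matter to our proof.}

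The two selection procedures are heuristics. \textsc{Select-Node} may return any unlabelled leaf. \textsc{Select-Attribute} may return any base predicate that divides $D$ into two nonempty parts, and it fails only if there is none. As in~\cite{horn-ice}, time bounds exclude the work inside these heuristics, each of which is called at most once per node, and evaluating a predicate counts as one step.

\begin{theorem}[{\cite[Theorem~1]{horn-ice}}]\label{thm:main}
On a Horn sample $(X,C)$ with $X$ separable and $C$ satisfiable, Algorithm~\ref{alg:learner} returns a consistent decision tree within $\bigO(h\cdot n^3)$ steps.
\end{theorem}

We use two facts about \textsc{Horn-Solve}, both proved in the next section. It accepts exactly the safe pairs, and it then returns a safe pair that contains its argument componentwise (Lemma~\ref{lem:solver}). One call takes $\bigO(h\cdot n^2)$ steps (Lemma~\ref{lem:time}).

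\begin{proof}
The initial pair $(\emptyset,\{\bot\})$ is safe, because $\cl(\emptyset)$ is contained in a model. By Lemma~\ref{lem:solver}, the pair $(P,N)$ stays safe and its components only grow.

Suppose the selected leaf has $D=\{x\}$. If $x\in\cl(P)$, then $x\notin N$ and $(P\cup D,N)$ is safe by~\eqref{eq:absorb}, so the condition in Line~\ref{line:pos} holds. If $x\notin\cl(P)$, then $x\notin P$ and $(P,N\cup D)$ is safe, so the condition in Line~\ref{line:neg} holds. A singleton leaf is therefore always labelled. A larger leaf can be split, by separability. Hence the algorithm never fails.

The leaves partition $X$ into nonempty sets, so the tree never has more than $2n-1$ nodes. Each node is selected at most once, and costs at most two solver calls and $\bigO(n)$ further steps. By Lemma~\ref{lem:time}, the algorithm returns within $\bigO(h\cdot n^3)$ steps.

Let $V\subseteq X$ be the set of points that the final tree labels \true. Each leaf had its data set added to $P$ or to $N$, according to its label, so $V\subseteq P$ and $X_\bot\setminus V\subseteq N$. By safety,
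\[
\cl(V)\subseteq\cl(P)\subseteq X_\bot\setminus N\subseteq V .
\]
Thus $V$ is closed and omits $\bot$, that is, $V$ is a model. \qed
\end{proof}

\section{Solving Horn Constraints by Forward Chaining}
\label{sec:solver}

Algorithm~\ref{alg:solver} is the marking procedure of~\cite{horn-ice}. There it reports only the newly classified points, which the learner adds to its valuation. Here it returns the updated pair directly. The marking rules also apply, vacuously, to constraints without premises.

\begin{algorithm}[th]
\caption{The Horn solver of~\cite{horn-ice}}\label{alg:solver}
\begin{algorithmic}[1]
\Procedure{Horn-Solve}{$P,N$}
\State $C'\gets C\cup\{\true\to x\mid x\in P\}\cup\{x\to\bot\mid x\in N\cap X\}$
\State give each $z\in X$ the mark $*z$
\Repeat
  \ForAll{$A\to y$ in $C'$ and $z\in X$}
    \State if every point of $A$ has the mark $*$, give $y$ the mark $*$
    \State if every point of $A$ has the mark $*$ or $*z$, give $y$ the mark $*z$
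  \EndFor
\Until{the marks no longer change}
\If{$\bot$ has the mark $*$} \Return ``Unsat'' \EndIf
\State \Return $\bigl(\{x\in X\mid x\text{ has }{*}\},\ \{\bot\}\cup\{z\in X\mid\bot\text{ has }{*z}\}\bigr)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:solver}
If $(P,N)$ is not safe, the solver returns ``Unsat''. Otherwise it returns
\begin{equation}\label{eq:output}
P'=\cl(P),\qquad N'=\{\bot\}\cup\{z\in X\mid \cl(P\cup\{z\})\cap N\neq\emptyset\}.
\end{equation}
This pair is safe, and $P\subseteq P'$ and $N\subseteq N'$.
\end{lemma}

\begin{proof}
The elements marked $*$ are built up by forward chaining under $C'$ from $\emptyset$, and the elements marked $*$ or $*z$ by forward chaining under $C'$ from $\{z\}$. The constraints added to $C$ only supply the points of $P$ and produce $\bot$ when a point of $N$ is reached. Since $\bot$ is never a premise, these two sets agree on $X$ with $\cl(P)$ and $\cl(P\cup\{z\})$, respectively, and each contains $\bot$ exactly when the corresponding closure meets $N$. This gives the stated outputs.

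The inclusions hold because a closure contains its argument. If $z\in P'$, then $\cl(P\cup\{z\})=\cl(P)$ by~\eqref{eq:absorb}. This set misses $N$, so $z\notin N'$. Hence the closed set $P'$ misses $N'$. \qed
\end{proof}

For the time bound, we schedule the marking rules with the usual counters~\cite{dowling}.

\begin{lemma}\label{lem:time}
A call of the solver can be carried out in $\bigO(h\cdot n^2)$ steps.
\end{lemma}

\begin{proof}
As just seen, a call amounts to $n+1$ runs of forward chaining under $C'$, whose total length is $\bigO(h\cdot n)$. In one run, each constraint counts its unprocessed premises, and each point lists the constraints in which it is a premise. A point is queued when it first enters the set, and processing it decrements the counts on its list. Whenever a count is zero, initially or later, the conclusion enters the set. Each occurrence of a premise causes at most one decrement, so a run takes $\bigO(h\cdot n)$ steps. \qed
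\end{proof}

This completes the proof of Theorem~\ref{thm:main}. It used nothing about $N'$ except that $N'$ contains $N$ and misses $\cl(P)$. The marks $*z$ thus inform the heuristics, but the success of the learner does not depend on them.

We close with two consequences that the proof did not need. The first, together with Lemma~\ref{lem:time}, is~\cite[Theorem~2]{horn-ice}. Say that a model \emph{extends} $(P,N)$ if it contains $P$ and misses $N$.

\begin{corollary}\label{cor:forced}
The solver accepts $(P,N)$ if and only if some model extends it. In that case $P'$ consists of the points that are true in all such models, and $N'\cap X$ of the points that are false in all of them.
\end{corollary}

\begin{proof}
These models are the closed supersets of $P$ that miss $N$. So one exists exactly when $(P,N)$ is safe, and then $\cl(P)$ is the least one. Likewise, none of them contains $z$ exactly when $(P\cup\{z\},N)$ is not safe. Now apply Lemma~\ref{lem:solver}. \qed
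\end{proof}

\begin{corollary}\label{cor:fast}
If the solver keeps its counters between calls, the tree of Theorem~\ref{thm:main} can be computed in $\bigO(h\cdot n^2)$ steps.
\end{corollary}

\begin{proof}
In each of the $\bigO(n)$ calls, perform the run from $\emptyset$ afresh, at cost $\bigO(h\cdot n)$. This decides acceptance. Perform the other $n$ runs only in accepted calls. By Lemma~\ref{lem:solver}, the set $C'$ only gains constraints from one accepted call to the next. Each of these runs can therefore be resumed, a new constraint entering with the count of its unprocessed premises. Over the whole execution, each run handles every constraint and every occurrence of a premise a constant number of times, and so costs $\bigO(h\cdot n)$. Listing the new constraints and reading off the answer takes $\bigO(n)$ steps per call. The answers of the solver are unchanged, and hence so is the tree. \qed
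\end{proof}

\begin{thebibliography}{9}

\bibitem{champion}
Champion, A., Chiba, T., Kobayashi, N., Sato, R.: ICE-based refinement type discovery for higher-order functional programs. In: TACAS 2018. Springer (2018)

\bibitem{dowling}
Dowling, W.F., Gallier, J.H.: Linear-time algorithms for testing the satisfiability of propositional Horn formulae. J. Log. Program. 1(3), 267--284 (1984)

\bibitem{horn-ice}
D'Souza, D., Ezudheen, P., Garg, P., Madhusudan, P., Neider, D.: Horn-ICE learning for synthesizing invariants and contracts. arXiv:1712.09418 (2017)

\bibitem{vanemden}
van Emden, M.H., Kowalski, R.A.: The semantics of predicate logic as a programming language. J. ACM 23(4), 733--742 (1976)

\bibitem{horn-ice-journal}
Ezudheen, P., Neider, D., D'Souza, D., Garg, P., Madhusudan, P.: Horn-ICE learning for synthesizing invariants and contracts. Proc. ACM Program. Lang. 2(OOPSLA) (2018). doi:10.1145/3276501

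\bibitem{ice}
Garg, P., L\"oding, C., Madhusudan, P., Neider, D.: ICE: A robust framework for learning invariants. In: CAV 2014. Springer (2014)

\bibitem{ice-dt}
Garg, P., Neider, D., Madhusudan, P., Roth, D.: Learning invariants using decision trees and implication counterexamples. In: POPL 2016. ACM (2016)

\bibitem{controllers}
Neider, D., Markgraf, O.: Learning-based synthesis of safety controllers. arXiv:1901.06801 (2019)

\bibitem{quinlan}
Quinlan, J.R.: Induction of decision trees. Machine Learning 1(1), 81--106 (1986)

\end{thebibliography}

\end{document}
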